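# On the number of convex pieces of the optimal set in interval linear programming with a fixed matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear program with equality constraints, $n$ non-negative variables, a fixed coefficient matrix, and intervals in the objective and the right-hand side. Garajová and Hladík showed that its optimal solutions form a union of at most $2^n$ convex polyhedra, and based an exact decomposition method on this result. We prove that $1.757^n$ polyhedra always suffice. For rational data, such a description and the exact interval hull of the optimal set can be computed in time $1.757^n$ times a polynomial in the input size. Conversely, for all large $n$ there are programs of this type whose optimal set is not a union of $1.63^n$ or fewer convex sets. This exceeds the golden-ratio bound valid for a fixed objective. For inequality-constrained programs with free variables and a fixed matrix, we determine the worst case exactly in terms of the number of constraints.

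**Keywords** Interval linear programming · Optimal solution set · Decomposition methods · Exact exponential algorithms

## 1 Introduction

The costs, supplies and demands in a linear programming model are often known only up to given tolerances. Interval linear programming represents them by intervals and studies all the resulting linear programs together (see [8] for a survey). In many models, such as transportation and flow problems, the coefficient matrix describes a known structure and only the objective and the right-hand side are uncertain. We are concerned with this class.

One of the basic tasks is to describe the set of all solutions that are optimal for some choice of the data. Algorithms for programs with an interval objective go back at least to Steuer [15]. Garajová and Hladík [5, Theorem 1] proved that, for a fixed matrix, equality constraints and $n$ non-negative variables, the optimal set is a union of at most $2^n$ convex polyhedra. Their decomposition by complementarity finds this set and its interval hull by solving $2^n$ subproblems, and they showed that computing the hull is NP-hard [5, Theorem 7]. Related work deals with transformations between forms of programs [6], with testing optimality of a given point [14], and with approximating the range of a linear function over the optimal set [13].

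To our knowledge, no bound with a base smaller than 2 has been known. Counting bases, or applying Sperner's theorem, saves only a factor of order $\sqrt n$ in the worst case. The exception is a fixed objective. The pieces then correspond to the vertices of the dual feasible polyhedron, and McMullen's upper bound theorem [12] yields $O(\varphi^n)$ pieces, where $\varphi=(1+\sqrt5)/2\approx1.618$ (see [2] for this estimate). That argument does not cover an interval objective, for which the dual polyhedron changes with the scenario.

We show that, for equality constraints, non-negative variables and a fixed matrix, the worst-case number of pieces has an exponential growth rate $\gamma$ with
$$\varphi<1.63<\gamma<1.757 .$$
Thus the bound of [5] can be improved by an exponential factor, but not to the rate valid for a fixed objective. The upper bound is constructive and gives a correspondingly faster exact algorithm.

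Section 2 fixes the notation and reduces the question to counting certain index sets. The upper and lower bounds are proved in Sect. 3, where we also treat inequality constraints. The algorithm is presented in Sect. 4, and Sect. 5 closes with open questions.

## 2 Interval linear programming

We write $[n]=\{1,\dots,n\}$, denote the all-ones vector by $e$ and the Euclidean norm by $\|\cdot\|$, and compare vectors entry-wise. An *interval vector* is a set $\mathbf b=[\underline b,\overline b]=\{b:\underline b\le b\le\overline b\}$. Given $A\in\mathbb R^{m\times n}$ and interval vectors $\mathbf b,\mathbf c$, the *interval linear program* (ILP)
$$\text{minimize } \mathbf c^Tx\quad\text{subject to } Ax=\mathbf b,\ x\ge0 \tag{1}$$
is the family of linear programs, called *scenarios*, obtained by choosing $b\in\mathbf b$ and $c\in\mathbf c$. Its *optimal set* $\mathcal S$ consists of the points that are optimal in at least one scenario.

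We associate with (1) the affine space and the vector of widths
$$L=\{\overline c-A^Ty: y\in\mathbb R^m\},\qquad w=\overline c-\underline c .$$
Every non-empty affine space $L\subseteq\mathbb R^n$ and every $w\ge0$ arise in this way. For $J\subseteq[n]$ and $v\in L$, put
$$\begin{aligned}
P(J)&=\{x\ge0:\ \underline b\le Ax\le\overline b,\ x_j=0\text{ for }j\notin J\},\\
R(J)&=\{v\in L:\ v\ge0,\ v_j\le w_j\text{ for }j\in J\},\\
J(v)&=\{j\in[n]:\ v_j\le w_j\}.
\end{aligned}$$
We call $J$ *admissible* if $R(J)\neq\emptyset$. Subsets of admissible sets are admissible. Let $\alpha(L,w)$ be the number of inclusion-maximal admissible sets. The first part of the following lemma restates the decomposition of [5].

**Lemma 1** *The set $\mathcal S$ is the union of the polyhedra $P(J)$ over the maximal admissible sets $J$. If $0$ lies in the interior of $\mathbf b$, then $\mathcal S$ is not a union of fewer than $\alpha(L,w)$ convex sets.*

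**Proof** By complementary slackness, $x\in\mathcal S$ if and only if $x\ge0$, $Ax\in\mathbf b$, and there are $y$ and $c\in\mathbf c$ such that $A^Ty\le c$, with equality on the support of $x$. For a given $y$, such a $c$ exists exactly when $A^Ty\le\overline c$ and $(A^Ty)_j\ge\underline c_j$ on the support of $x$. The condition on $y$ and $c$ therefore says that the support of $x$ is admissible. This proves the first claim.

If $0$ is interior to $\mathbf b$, then a small positive multiple of the indicator vector of each maximal admissible set lies in $\mathcal S$. The midpoint of two such points has an inadmissible support. Hence no convex subset of $\mathcal S$ contains two of them. □

**Example 1** Let $\mathbf c=[e,2e]$ and let the only equation be $x_1+x_2-x_3=[-1,1]$. Then $L=\{(2-y,2-y,2+y):y\in\mathbb R\}$ and $w=e$. The maximal admissible sets are $\{1,2\}$ and $\{3\}$, and $\mathcal S$ is the union of a triangle and a segment.

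## 3 Polyhedrality of the optimal solution set

*Problem formulation:* Determine the least number $N(n)$ such that the optimal set of every ILP (1) with $n$ variables is a union of at most $N(n)$ convex polyhedra.

By Lemma 1, $N(n)$ is the maximum of $\alpha(L,w)$ over all pairs $(L,w)$ in $\mathbb R^n$. Since $\alpha$ is multiplicative under Cartesian products, we have $N(n+n')\ge N(n)N(n')$. Fekete's lemma then shows that the limit
$$\gamma=\lim_{n\to\infty}N(n)^{1/n}$$
exists.

### 3.1 Upper bound

Fix $(L,w)$. Choose $f(v)=-\lambda^Tv$, with $\lambda>0$, that is injective on the finite set of all vertices of all the polyhedra $R(J)$. We call such an $f$ *generic*. As $R(J)$ lies in the non-negative orthant, for admissible $J$ the maximizers of $f$ on $R(J)$ form a non-empty bounded face. By genericity, this face is a single vertex $v(J)$. Let
$$\mathcal V=\{v(J): J\text{ admissible}\}.$$
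A maximal admissible set satisfies $J=J(v(J))$, so $\alpha(L,w)\le|\mathcal V|$.

By linear programming duality, the point $v=v(J)$ has a *multiplier* $z\in\mathbb R^n$ satisfying
$$f(v')-f(v)=z^T(v'-v)\quad\text{for all }v'\in L, \tag{2}$$
$$z_j<0\ \Rightarrow\ v_j=0,\qquad z_j>0\ \Rightarrow\ j\in J\text{ and }v_j=w_j. \tag{3}$$
Fix one multiplier for each $v\in\mathcal V$, and encode $v$ by the word $\sigma\in\{-,0,+,*\}^n$ given by
$$\sigma_j=\begin{cases}
-&\text{if }z_j<0,\\
+&\text{if }z_j>0,\\
0&\text{if }z_j=0\text{ and }v_j\le w_j,\\
*&\text{if }v_j>w_j .
\end{cases}$$
By (3), exactly one case applies. Any two of these words are separated in two different ways.

**Lemma 2** *Let $v,v'\in\mathcal V$ have words $\sigma,\sigma'$, and let $f(v)<f(v')$.*

1. *There is an index $j$ with $\sigma_j=+$ and $\sigma'_j=*$.*
2. *There is an index $j$ such that either $\sigma'_j=-$ and $\sigma_j\ne-$, or $\sigma'_j=+$ and $\sigma_j\in\{-,0\}$. It can be chosen so that, if $w_j=0$, then $\sigma'_j=-$ and $\sigma_j=*$.*

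**Proof** Let $z,z'$ be the two multipliers. By (2), some index satisfies $z_j(v'_j-v_j)>0$. This is impossible for $z_j<0$, since then $v_j=0\le v'_j$. Hence $z_j>0$ and $v'_j>v_j=w_j$, which proves the first claim.

Applying (2) at $v'$ gives an index with $z'_j(v'_j-v_j)>0$. If $z'_j<0$, then $v_j>v'_j=0$. Thus $\sigma_j\neq-$, and $\sigma_j=*$ if $w_j=0$. If $z'_j>0$, then $0\le v_j<v'_j=w_j$. Thus $\sigma_j\in\{-,0\}$ and $w_j>0$. □

Each part of Lemma 2 yields a packing inequality. The first is a weighted set-pair inequality in the sense of Tuza [16], and it also underlies the random sampling of constraints [7]. Set pairs and sampling were used to prove the upper bound theorem by Alon and Kalai [1] and by Clarkson [3], respectively. The additional ingredient here is a second packing, adapted to the two-sided constraints $0\le v_j\le w_j$, which we combine with the first.

**Theorem 1** *Let $k$ be the number of indices with $\underline c_j<\overline c_j$. The optimal set of ILP (1) is a union of at most*
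$$\min\big\{1.757^n,\ \varphi^{\,n-k}(\varphi+2)^{k/2}\big\}$$
*convex polyhedra. The same bound holds for $|\mathcal V|$, and $\gamma<1.757$.*

**Proof** By Lemma 1, it suffices to bound $|\mathcal V|$. For each coordinate $j$, choose $p\in(0,1)$ and $a\in(0,\frac12)$, and assign two intervals to each letter:

| letter $s$ | $-$ | $0$ | $+$ | $*$ |
|---|---|---|---|---|
| $I_j(s)$ | $[0,1)$ | $[0,1)$ | $[0,p)$ | $[p,1)$ |
| $I'_j(s)$ | $[0,a)$ | $[a,2a)$ | $[2a,1)$ | $[a,1)$ |

If $w_j=0$, enlarge $I'_j(0)$ and $I'_j(+)$ to $[0,1)$.

Distinct points of $\mathcal V$ have distinct values of $f$. By the first part of Lemma 2, their boxes $\prod_jI_j(\sigma_j)$ are pairwise disjoint. By the second part, so are their boxes $\prod_jI'_j(\sigma_j)$. Each family lies in the unit cube, so its volumes sum to at most 1. Hölder's inequality gives, for $0<t<1$,
$$\sum_{v\in\mathcal V}\ \prod_{j=1}^n|I_j(\sigma_j)|^{t}\,|I'_j(\sigma_j)|^{1-t}\le1, \tag{4}$$
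where $\sigma$ is the word of $v$ and $|I|$ is the length of $I$.

First take $t=\frac34$, with $p=0.5104$ and $a=0.105$ in every coordinate. Since
$$p^3(1-2a)=0.10504\ldots,\qquad(1-p)^3(1-a)=0.10503\ldots,$$
we have $|I_j(s)|^3|I'_j(s)|\ge0.105$ for all four letters. Thus (4) gives $|\mathcal V|\le0.105^{-n/4}$, and $0.105^{-1/4}<1.757$.

Now take $t=\frac12$. If $w_j>0$, let $p=1/\varphi$ and $a=1/(\varphi+2)$. Using $\varphi^2=\varphi+1$, we find $|I_j(s)||I'_j(s)|=1/(\varphi+2)$ for all four letters. If $w_j=0$, let $p=a=\varphi^{-2}$. The product then equals $1$ for the letter $0$ and $\varphi^{-2}$ for the other letters. Inequality (4) gives the second bound. □

### 3.2 Lower bound

For a fixed objective, Theorem 1 gives at most $\varphi^n$ pieces. We now show that an interval objective can produce exponentially more.

In this subsection, $f$ is an arbitrary affine function on $L$. Call $v\in L$ a *peak* if $v\ge0$ and $v$ is the unique maximizer of $f$ on $R(J(v))$. The set $J(v)$ of a peak need not be maximal admissible. The standard tensor power trick removes this obstacle.

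**Lemma 3** *If a pair $(L,w)$ in $\mathbb R^n$ has $s\ge1$ peaks with respect to some $f$, then $\gamma\ge s^{1/n}$.*

**Proof** On the $s^\ell$ tuples $(v^1,\dots,v^\ell)$ of peaks, the sum $\sum_if(v^i)$ takes at most $(\ell+1)^s$ values. Some value $\tau$ is therefore taken by at least $s^\ell/(\ell+1)^s$ tuples. In $\mathbb R^{\ell n+1}$, consider
$$\tilde L=\Big\{\Big(u^1,\dots,u^\ell,\ \sum_if(u^i)-\tau\Big):u^i\in L\Big\},\qquad\tilde w=(w,\dots,w,0).$$
Each tuple with sum $\tau$ gives a point $\tilde v=(v^1,\dots,v^\ell,0)\in\tilde L$.

A point of $R(J(\tilde v))$ satisfies $u^i\in R(J(v^i))$ for all $i$, and $\sum_if(u^i)\ge\tau$. Since each $v^i$ is a peak, this forces $u^i=v^i$. Hence $R(J(\tilde v))=\{\tilde v\}$, so $J(\tilde v)$ is maximal admissible and determines $\tilde v$. It follows that $N(\ell n+1)\ge s^\ell/(\ell+1)^s$. Let $\ell\to\infty$. □

We obtain many peaks from a first-moment computation, of the kind used for counting vertices of random polytopes. A matrix or vector is called *Gaussian* if its entries are independent standard normal variables. Put
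$$\kappa_d=\Gamma\big(\tfrac{d+1}2\big)\,\pi^{-(d+1)/2}.$$
We use two classical facts about multivariate $t$ distributions (see [4]).

- A Gaussian vector in $\mathbb R^d$ divided by an independent standard normal variable has density $\kappa_d(1+\|u\|^2)^{-(d+1)/2}$.
- Let $\Sigma=HH^T$ for a Gaussian $(m-1)\times m$ matrix $H$. A vector that is, conditionally on $\Sigma$, centred normal with covariance $\Sigma^{-1}$ has density $\pi\kappa_m(1+\|r\|^2)^{-(m+1)/2}$ on $\mathbb R^{m-1}$.

**Lemma 4** *Let $m\ge2$ and $d\ge1$. Let $G_1\in\mathbb R^{m\times m}$ and $G_2\in\mathbb R^{d\times m}$ be independent Gaussian matrices. Denote the first column of $M=G_2G_1^{-1}$ by $u$ and its first row by $(u_1,r^T)$. Then $(u,r)$ has density*
$$\pi\kappa_d\kappa_m\,(1+u_1^2)\,(1+\|u\|^2)^{-(d+1)/2}\,(1+u_1^2+\|r\|^2)^{-(m+1)/2}.$$

**Proof** Multiplying $G_1$ and $G_2$ on the right by the same orthogonal matrix preserves $M$. Choose this matrix, depending only on the last $m-1$ rows of $G_1$, so that
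$$G_1=\begin{pmatrix}\beta&h^T\\0&W\end{pmatrix},\qquad G_2=\begin{pmatrix}g&G'\end{pmatrix}.$$
Then $\beta,h,g,G'$ are Gaussian and independent of each other and of $W$, and $WW^T$ is distributed as $\Sigma$ above. We have
$$u=g/\beta,\qquad r=W^{-T}(g'-u_1h),$$
where $g'^T$ is the first row of $G'$. The first fact gives the density of $u$. Given $u$ and $W$, the vector $r/\sqrt{1+u_1^2}$ is centred normal with covariance $(WW^T)^{-1}$. By the second fact, the density of $r$ given $u$ is $\pi\kappa_m(1+u_1^2)(1+u_1^2+\|r\|^2)^{-(m+1)/2}$. □

**Theorem 2** *We have $\gamma>1.63$. Consequently, for every sufficiently large $n$ there is an ILP (1) with $n$ variables whose optimal set is not a union of $1.63^n$ or fewer convex sets.*

**Proof** By Lemmas 1 and 3, it suffices to find, for some $n$, a pair $(L,w)$ in $\mathbb R^n$ with more than $1.63^n$ peaks.

*Step 1: a random program.* Let $2\le m\le n$ and $\rho=n^{1/3}$. Take independent Gaussian $G\in\mathbb R^{n\times m}$ and $g\in\mathbb R^m$, and set
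$$L=\{0.9e+Gy:y\in\mathbb R^m\},\qquad w=0.7e,\qquad f(0.9e+Gy)=(0.3\,G^Te+\rho g)^Ty .$$
Almost surely, any $m$ rows of $G$ are linearly independent, and no point of $L$ has more than $m$ coordinates in $\{0,0.7\}$. We assume both properties.

Consider the three disjoint rays in the plane
$$\Lambda_-=\{-0.9\}\times(-\infty,-0.3),\quad\Lambda_+=\{-0.2\}\times(-0.3,\infty),\quad\Lambda_0=(-0.9,\infty)\times\{-0.3\}.$$
A *pattern* is a word $\omega\in\{-,+,0\}^n$ for which $B=\{j:\omega_j\ne0\}$ has $m$ elements. It is *realized* if there are $X=Gy$ and $Y\in\mathbb R^n$ with
$$G^TY=\rho g,\qquad(X_j,Y_j)\in\Lambda_{\omega_j}\quad\text{for all }j. \tag{5}$$
In that case, $v=X+0.9e$ and $z=Y+0.3e$ satisfy (2). Moreover,

- $v_j=0$ and $z_j<0$ if $\omega_j=-$,
- $v_j=w_j$ and $z_j>0$ if $\omega_j=+$,
- $v_j>0$ and $z_j=0$ if $\omega_j=0$.

For $v'\in R(J(v))$, every term of $z^T(v'-v)$ is thus non-positive. All terms vanish only if $v'_B=v_B$, that is, only if $v'=v$. So $v$ is a peak. Its coordinates outside $B$ avoid $\{0,0.7\}$, so $v$ determines $\omega$. Hence there are at least as many peaks as realized patterns.

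*Step 2: the probability of a pattern.* Fix $\omega$, and let $F=[n]\setminus B$ and $d=n-m+1$. The pattern prescribes $X_B$ and $Y_F=-0.3e$. Let $G_1$ consist of the rows of $G$ indexed by $B$, and let $G_2$ consist of the remaining rows followed by $g^T$. Put $M=G_2G_1^{-1}$, $q=(0.3e,\rho)\in\mathbb R^d$ and $\xi=g^Ty$. The equations $X=Gy$ and $G^TY=\rho g$ determine the remaining coordinates:
$$(X_F,\xi)=MX_B,\qquad Y_B=M^Tq .$$
They also give $\rho\xi=Y^TGy=X^TY$. We estimate the density of $(X_F,Y_B)\in\mathbb R^n$.

The law of $M$ is invariant under orthogonal transformations on either side. We may therefore apply Lemma 4 in orthonormal bases of $\mathbb R^m$ and $\mathbb R^d$ that begin with $X_B/\|X_B\|$ and $q/\|q\|$, respectively. In these bases,
$$(X_F,\xi)=\|X_B\|\,u,\qquad Y_B=\|q\|\,(u_1,r),$$
and so
$$1+\|u\|^2=\frac{\|X\|^2+\xi^2}{\|X_B\|^2},\qquad1+u_1^2+\|r\|^2=\frac{\|Y\|^2+\rho^2}{\|q\|^2}.$$

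The linear map $(u,r)\mapsto(X_F,\xi,\|q\|r)$ has Jacobian $\|X_B\|^d\|q\|^{m-1}$. Replacing the coordinate $\xi$ by $\|q\|u_1=(0.3e^TX_F+\rho\xi)/\|X_B\|$ multiplies the Jacobian by $\rho/\|X_B\|$. After dropping the factor $1+u_1^2\ge1$, we see that the density of $(X_F,Y_B)$ is at least
$$\frac{\pi\|X_B\|^2\|q\|^2}{\rho}\cdot\frac{\kappa_d}{(\|X\|^2+\xi^2)^{(d+1)/2}}\cdot\frac{\kappa_m}{(\|Y\|^2+\rho^2)^{(m+1)/2}} .$$

For $t>0$ and $s=(d+1)/2$, restricting the following integral to $[0,\frac12]$ gives
$$\kappa_d\,t^{-s}=\pi^{-s}\int_0^\infty\eta^{s-1}e^{-\eta t}\,d\eta\ \ge\ \frac{(2\pi)^{-s}}{s}\exp(-t/2).$$
The same holds with $m$ in place of $d$. We also have $d+m=n+1$, $\|X_B\|\ge0.2$ and $\|q\|^2\ge\rho$. Hence, for an absolute constant $C>0$, the density is at least
$$Cn^{-2}(2\pi)^{-n/2}\exp\Big(-\frac{\|X\|^2+\|Y\|^2}2-\frac{(X^TY)^2}{2\rho^2}-\frac{\rho^2}2\Big). \tag{6}$$
The probability that $\omega$ is realized is at least the integral of (6) over $\prod_j\Lambda_{\omega_j}$.

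*Step 3: summing over the patterns.* Let $\Lambda=\Lambda_-\cup\Lambda_+\cup\Lambda_0$. For $\theta\in\mathbb R$, let $\nu_\theta$ be the measure on $\Lambda$ whose density with respect to length at the point $(s,t)$ is
$$(2\pi)^{-1/2}\exp\big(-\tfrac12(s^2+t^2)-\theta st\big).$$
Let $E_m$ be the expected number of realized patterns when $G$ has $m$ columns. Expression (6) does not depend on $m$ or $\omega$, so
$$\sum_{m=2}^nE_m\ge Cn^{-2}\int_\Omega\exp\Big(-\frac{(X^TY)^2}{2\rho^2}-\frac{\rho^2}2\Big)\,d\nu_0^{\otimes n}, \tag{7}$$
where $\Omega$ consists of the points of $\Lambda^n$ with at least two components outside $\Lambda_0$.

Let $\Phi$ be the standard normal distribution function. Integrating over the three rays shows that the total mass of $\nu_\theta$ is
$$Z(\theta)=e^{-0.405(1-\theta^2)}\Phi(-0.3-0.9\theta)+e^{-0.02(1-\theta^2)}\Phi(0.3+0.2\theta)+e^{-0.045(1-\theta^2)}\Phi(0.9+0.3\theta).$$
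The following values have errors below $5\cdot10^{-5}$.

| $\theta$ | first term | second term | third term | $Z(\theta)$ |
|---|---|---|---|---|
| 0.20 | 0.21395 | 0.62103 | 0.79632 | 1.63130 |
| 0.25 | 0.20508 | 0.62500 | 0.80072 | 1.63080 |
| 0.30 | 0.19669 | 0.62902 | 0.80525 | 1.63096 |

The function $Z$ is convex, being an integral of exponential functions of $\theta$. It therefore attains its minimum at some $\theta^*\in(0.2,0.3)$, and
$$Z(\theta^*)\ge2Z(0.25)-\max\{Z(0.2),Z(0.3)\}>1.63 .$$

Consider the probability measure $\mu=\nu_{\theta^*}/Z(\theta^*)$. Under $\mu$, the product $st$ has finite variance, and its mean is zero because $Z'(\theta^*)=0$. By Chebyshev's inequality, the part of $\Omega$ where $|X^TY|\le n^{2/3}$ has $\mu^{\otimes n}$-measure tending to 1. On this part, the integrand in (7) is at least $\exp(-n^{2/3})$. Since
$$d\nu_0^{\otimes n}=Z(\theta^*)^n\exp(\theta^*X^TY)\,d\mu^{\otimes n},$$
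we obtain, for large $n$,
$$\sum_{m=2}^nE_m\ge\tfrac12Cn^{-2}\exp(-2n^{2/3})\,Z(\theta^*)^n>n\cdot1.63^n .$$
Thus $E_m>1.63^n$ for some $m$, and some outcome has more than $1.63^n$ peaks. □

Realizing a pattern is an open condition on $G$ and $\rho g$, so the construction can be carried out with rational data. By the second bound in Theorem 1, a program that needs more than $1.63^n$ pieces must have more than $0.04n$ non-degenerate intervals in its objective.

### 3.3 Inequality constraints

A program with constraints $Ax\le\mathbf b$, $x\ge0$ is brought to the form (1) by slack variables, so Theorem 1 applies with $n+m$ in place of $n$. For free variables, [5, Corollary 1] gives the bound $2^m$. An elementary argument shows that here the base 2 cannot be lowered, and gives the exact worst case.

**Theorem 3** *Let $A\in\mathbb R^{m\times n}$. The optimal set of the program*
$$\text{minimize }\mathbf c^Tx\quad\text{subject to }Ax\le\mathbf b$$
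*is a union of at most $\binom m{\lfloor m/2\rfloor}$ convex polyhedra. For each $m$, there is such a program with $m+1$ variables for which no smaller number of convex sets suffices.*

**Proof** By complementary slackness, the optimal set is the union of the polyhedra
$$\{x:\ Ax\le\overline b,\ (Ax)_i\ge\underline b_i\text{ for }i\in I\},$$
where $I$ ranges over the supports of the vectors $y\le0$ with $A^Ty\in\mathbf c$. Only the inclusion-minimal supports are needed. They form an antichain, so Sperner's theorem gives the bound.

For sharpness, let $h=\lfloor m/2\rfloor$ and minimize $[-e,0]^Tx-ht$ subject to $x+te\le0$, where $x\in\mathbb R^m$ and $t\in\mathbb R$. With $u=x+te$, the objective of a scenario is $c^Tu-(e^Tc+h)t$. An optimum exists exactly when $e^Tc=-h$. The optimal points are then those with $u\le0$ vanishing on the support of $c$. Such a support has at least $h$ elements, and every set of size $h$ occurs.

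The optimal set thus consists of the feasible points at which $u$ has at least $h$ zeros. It contains the $\binom mh$ points with $t=0$ and $x\in\{0,-1\}^m$ having exactly $h$ zeros, but no midpoint of two of them. □

## 4 Computing the optimal solution set

### 4.1 Decomposition by dual vertices

To make Theorem 1 constructive, we enumerate $\mathcal V$. The search uses the basis improvement step for LP-type problems [11]; a related enumeration of bases appears in [10].

**Theorem 4** *Let ILP (1) have rational data. In time $1.757^n$ times a polynomial in the input size, one can compute at most $1.757^n$ index sets $J$ whose polyhedra $P(J)$ have union $\mathcal S$. Within the same bound, one can decide whether $\mathcal S$ is empty and, if it is not, compute its exact interval hull, with infinite bounds allowed.*

**Proof** If $R(\emptyset)=\emptyset$, then $\mathcal S=\emptyset$, so assume otherwise. We use the standard fact that the positive roots of a non-zero rational polynomial are bounded below by $2^{-Q}$, where $Q$ is polynomial in the encoding length of its coefficient vector.

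*Perturbation.* Replace each $w_j$ by $w'_j=w_j+\varepsilon^j$, where $\varepsilon>0$ is sufficiently small but of polynomial encoding length. Admissible sets remain admissible. If $J$ is inadmissible, then
$$\min\{t\ge0:\ v\in L,\ v\ge0,\ v_j\le w_j+t\text{ for }j\in J\}$$
is positive and has polynomial encoding length. It therefore exceeds $\varepsilon$, and $J$ remains inadmissible. From now on, $R(J)$, $J(v)$, $v(J)$ and $\mathcal V$ refer to $w'$.

The vertices of the polyhedra $R(J)$ have polynomial encoding length. By the fact above, $f(v)=-\sum_j\delta^jv_j$ is generic for a sufficiently small $\delta>0$ of polynomial encoding length. Theorem 1 gives $|\mathcal V|\le1.757^n$.

*Multipliers.* We claim that the set $T(v)=\{j:z_j>0\}$ depends only on $v\in\mathcal V$, and not on the choice of $J$ and $z$ in (2) and (3). The difference of two multipliers of $v$ lies in $\ker A$ and is supported on $\{i:v_i\in\{0,w'_i\}\}$.

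Suppose this difference is non-zero at an index $j$ with $v_j=w'_j$. Then some vector $u\in\ker A$ of minimal support is supported on the same set and has $u_j\neq0$. By Cramer's rule, $u$ can be scaled to have encoding length polynomial in that of $A$. From $u^Tv=u^T\overline c$ we get
$$\sum_{i:\,v_i=w'_i}u_i(w_i+\varepsilon^i)=u^T\overline c .$$
This is a non-trivial polynomial equation in $\varepsilon$, with coefficients of size polynomial in the original input. It is excluded by the choice of $\varepsilon$. Since a multiplier can be positive only where $v_j=w'_j$, the claim follows.

By (2) and (3), we now have
$$T(v(J))\subseteq J\qquad\text{and}\qquad v(T(v))=v . \tag{8}$$
Both $v(J)$ and $T(v(J))$ are computable in polynomial time by linear programming.

*Search.* Start with a list containing $v(\emptyset)$. For each listed point $v$ and each $j\notin J(v)$, test whether $T(v)\cup\{j\}$ is admissible. If it is, add $v(T(v)\cup\{j\})$ to the list, unless it is already there. With the list stored in a balanced search tree, this takes polynomial time per listed point.

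We show that $v(J)$ is listed for every admissible $J$. Among the listed points with $T(v)\subseteq J$, which include $v(\emptyset)$, choose $v$ with the smallest value of $f$. Suppose that some $j\in J$ lies outside $J(v)$. Then $T(v)\cup\{j\}\subseteq J$ is admissible, so $v'=v(T(v)\cup\{j\})$ is listed. The point $v'$ lies in $R(T(v))$ and differs from $v$. By (8), $f(v')<f(v)$ and $T(v')\subseteq J$, which contradicts the choice of $v$. Hence $v\in R(J)\subseteq R(T(v))$, and (8) gives $v=v(J)$.

*Output.* The sets $J(v)$ with $v\in\mathcal V$ are admissible and include all maximal admissible sets. By Lemma 1, their polyhedra $P(J(v))$ have union $\mathcal S$. Emptiness and the interval hull are determined by minimizing and maximizing each variable over each of these polyhedra. □

The last step also gives the exact range of any rational linear function over $\mathcal S$, which is the outcome range considered in [13].

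### 4.2 Comparison of the methods

Theorem 4 replaces the $2^n$ subproblems of decomposition by complementarity with $O(n\cdot1.757^n)$ linear programs, at the price of storing the list. For $A$ of rank $m$, enumerating all $\binom nm$ candidate bases has a better bound when $m$ is small or close to $n$. When $m$ is close to $n/2$, it takes $2^{n-o(n)}$ steps.

By Theorem 2, no method that lists convex pieces of $\mathcal S$ can achieve a base of $1.63$ or less. This does not apply to methods that compute only the hull. For those, a routine reduction excludes time $2^{o(n)}$ under the exponential time hypothesis.

Given a 3-CNF formula, introduce variables $t_i=[0,1]$ and represent the literals by $t_i$ and $1-t_i$. Minimize $s=\sum_Cu_C$, where the variable $u_C$ is required to be at least each literal of the clause $C$. The optimal value is convex in $t$, so the upper bound of $s$ in the hull is the largest number of simultaneously satisfiable clauses. In the form (1), the number of variables is linear in the size of the formula, and the claim follows from the sparsification lemma [9].

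## 5 Conclusion

For interval linear programs with equality constraints, $n$ non-negative variables and a fixed matrix, we have lowered the bound on the number of convex pieces of the optimal set from $2^n$ to $1.757^n$. For rational data, the same improvement holds, up to polynomial factors, for computing the optimal set and its interval hull. We have also shown that more than $1.63^n$ pieces can be necessary for large $n$, so uncertainty in the objective strictly increases the exponential growth rate. For inequality constraints with free variables and a fixed matrix, the worst case is exactly $\binom m{\lfloor m/2\rfloor}$.

The exact value of $\gamma$ remains open. The lower bound is probabilistic, and an explicit family exceeding the golden ratio would be of interest. It is also open whether the interval hull can be computed exponentially faster than a full description of the optimal set.

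## References

1. Alon, N., Kalai, G.: A simple proof of the upper bound theorem. Eur. J. Comb. **6**, 211–214 (1985)
2. Burton, B.A.: The complexity of the normal surface solution space. arXiv:0911.5498 (2009)
3. Clarkson, K.L.: A bound on local minima of arrangements that implies the upper bound theorem. Discrete Comput. Geom. **10**, 427–434 (1993)
4. Dickey, J.M.: Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. Ann. Math. Stat. **38**, 511–518 (1967)
5. Garajová, E., Hladík, M.: On the optimal solution set in interval linear programming. Comput. Optim. Appl. **72**, 269–292 (2019)
6. Garajová, E., Hladík, M., Rada, M.: Interval linear programming under transformations: optimal solutions and optimal value range. Cent. Eur. J. Oper. Res. **27**, 601–614 (2019)
7. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. **25**, 569–590 (2001)
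8. Hladík, M.: Interval linear programming: a survey. In: Mann, Z.A. (ed.) Linear Programming: New Frontiers in Theory and Applications, pp. 85–120. Nova Science Publishers, New York (2012)
9. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
10. Matoušek, J.: On geometric optimization with few violated constraints. Discrete Comput. Geom. **14**, 365–384 (1995)
11. Matoušek, J., Sharir, M., Welzl, E.: A subexponential bound for linear programming. Algorithmica **16**, 498–516 (1996)
12. McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179–184 (1970)
13. Mohammadi, M., Gentili, M.: The outcome range problem in interval linear programming. Comput. Oper. Res. **129**, 105160 (2021)
14. Rada, M., Hladík, M., Garajová, E.: Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomially-solvable cases. Optim. Lett. **13**, 875–890 (2019)
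15. Steuer, R.E.: Algorithms for linear programming problems with interval objective function coefficients. Math. Oper. Res. **6**, 333–348 (1981)
16. Tuza, Z.: Inequalities for two set systems with prescribed intersections. Graphs Comb. **3**, 75–80 (1987)
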